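# A SHORT PROOF OF YOSHIHARA'S THEOREM ON EMPIRICAL PROCESSES OF STRONG MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $Y_n$ be the empirical process of a strictly stationary sequence with continuous marginal distribution and strong mixing coefficient $\alpha(n)=O(n^{-a})$. In [13], Yoshihara proved that $Y_n$ converges weakly to a continuous Gaussian random function if $a>3$. Shao and Yu [11] obtained this for $a>1+\sqrt2$, and Rio [10] for $a>1$. In this note we give a short proof, valid for every $a>1$. Tightness is derived from the covariance inequality for bounded variables by means of exponential weights, with no moment inequality, blocking or coupling. The same lemma gives the second theorem of [13], on functions of the sequence that satisfy an exponential approximation condition, again for $a>1$ (Section 4).

**1. The main result.** Let $\{x_j,\ -\infty<j<\infty\}$ be a strictly stationary sequence of real random variables, and write $\mathfrak M_k^l$ for the $\sigma$-algebra generated by $x_j$, $k\le j\le l$. The sequence is strong mixing (s.m.) if

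$$\alpha(n)=\sup\{|P(B\cap B')-P(B)P(B')| : B\in\mathfrak M_{-\infty}^0,\ B'\in\mathfrak M_n^\infty\}\to0. \tag{1}$$

When $x_0$ has a continuous distribution function $F$, the variables $x_j^*=F(x_j)$ are uniform on $[0,1]$. With $I(\cdot)$ denoting an indicator, put

$$g_t(u)=I(u\le t)-t,\qquad Y_n(t)=n^{-1/2}\sum_{j=1}^n g_t(x_j^*),\qquad 0\le t\le1. \tag{2}$$

The earlier proofs of tightness known to us begin with a higher-order estimate for partial sums. In [13] this is a fourth moment bound, obtained by splitting a multiple sum into three cases and applying Davydov's inequality. It is then inserted into the fluctuation argument of Billingsley (Theorem 22.1 in [3]). Fourth moments are also used in [6], a Rosenthal inequality in [11], and a Fuk–Nagaev inequality, proved by coupling, in [10]. The recent work [5], on function classes under geometric mixing, starts from a Bernstein inequality.

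We instead estimate the largest increment of $Y_n$ over a partition directly. Mixing enters this estimate once, through a covariance of two bounded variables, and the triangle inequality then gives tightness. As in [13], convergence of the finite-dimensional distributions comes from the classical central limit theorem.

**Theorem 1.** *Let $\{x_j\}$ be a strictly stationary s.m. sequence such that $x_0$ has a continuous distribution function and $\alpha(n)=O(n^{-1-\delta})$ for some $\delta>0$. Then $Y_n\xrightarrow{\mathscr D}Y$ in $D[0,1]$, where $Y$ is a Gaussian random function with $EY(t)=0$ and*

$$EY(s)Y(t)=Eg_s(x_0^*)g_t(x_0^*)+\sum_{k=1}^\infty Eg_s(x_0^*)g_t(x_k^*)+\sum_{k=1}^\infty Eg_s(x_k^*)g_t(x_0^*). \tag{3}$$

*Both series are absolutely convergent, and $Y$ has continuous paths with probability one.* (cf. Theorem 1 in [13], Theorem 7.2 in [10].)

The statement is due to Rio and contains that of Yoshihara. Our contribution is the proof, whose ingredients have the following sources.

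- The weights (6) and the inequality (7) are those of the exponentially weighted forecaster of Vovk [12] and Littlestone and Warmuth [8].
- Such forecasters are used to bound deviations of empirical means in [9], and for mixing data in [1] and [4] (see also [2]). These treatments of mixing data work with a chosen delay and with coefficients of $\beta$- or $\phi$-mixing type.
- Averaging over signs, as in (10), is Rio's device for summing covariances over a partition (Chapter 7 in [10]). Telescoping over all lags, as in (9), is also familiar from his work.

The step we have not found elsewhere is (11), which bounds the forecaster's success probability in terms of itself.

**2. A lemma.** Suppose that $|U|\le C_1$ and $|V|\le C_2$, and that $|P(B\cap B')-P(B)P(B')|\le a$ for all $B\in\sigma(U)$, $B'\in\sigma(V)$. Writing $U=-C_1+\int_{-C_1}^{C_1}I(U>u)\,du$, and likewise for $V$, we get the familiar bound

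$$|\operatorname{Cov}(U,V)|\le4C_1C_2\,a. \tag{4}$$

In this section $K$ stands for an absolute constant, which may change from line to line.

**Lemma.** *Let $\{\xi_j\}$ be a strictly stationary sequence with s.m. coefficient $a(k)$, each $\xi_j$ being uniform on $\{1,\dots,N\}$. Let $\nu_j(r)$ be the number of $i\in\{1,\dots,j\}$ with $\xi_i=r$. If $0<\theta<1$ and $A=1+\sum_{k\ge1}a(k)^{1-\theta}<\infty$, then for all $n\ge N$*

$$E\max_r\Big|\nu_n(r)-\frac nN\Big|\le Kn^{1/2}N^{-\theta/8}(\log N+A^2). \tag{5}$$

The idea is to guess each $\xi_j$ from the preceding counts. A large count forces the guesses to succeed too often, and mixing prevents this.

**Proof.** Let $b=\pm N^{\theta/8}n^{-1/2}$ and $c=e^b-1$. Since $n\ge N$, we have $|b|\le N^{-1/4}\le1$. Put

$$W_j=\sum_{r=1}^Ne^{b\nu_j(r)},\qquad w_j(r)=\frac{e^{b\nu_j(r)}}{W_j},\qquad p_j=w_{j-1}(\xi_j). \tag{6}$$

Then $W_0=N$ and $W_j=(1+cp_j)W_{j-1}$, whence

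$$\max_r b\nu_n(r)\le\log W_n\le\log N+c\sum_{i=1}^np_i. \tag{7}$$

So we have to show that $Ep_i$ is close to $1/N$.

The change of the weights at time $j$ is

$$d_j(r)=w_j(r)-w_{j-1}(r)=\frac{cp_j}{1+cp_j}\{I(\xi_j=r)-w_{j-1}(r)\}.$$

It depends only on $\xi_1,\dots,\xi_j$. As $|c|/(1+cp_j)\le e^{|b|}-1\le2|b|$, it satisfies

$$\sum_rd_j(r)=0,\qquad\sum_r|d_j(r)|\le4|b|p_j\le4|b|. \tag{8}$$

Since $w_0(r)=1/N$ for every $r$,

$$Ep_i-\frac1N=\sum_{j=1}^{i-1}Ed_j(\xi_i). \tag{9}$$

By (8), $|Ed_j(\xi_i)|\le4|b|\bar p$, where $\bar p=\max_{j\le n}Ep_j$. Also, since $\xi_i$ is uniform and $\sum_rd_j(r)=0$,

$$Ed_j(\xi_i)=\sum_r\operatorname{Cov}\big(d_j(r),I(\xi_i=r)\big)=2^{-N}\sum_{\varepsilon\in\{-1,1\}^N}\operatorname{Cov}\Big(\sum_r\varepsilon_rd_j(r),\ \varepsilon_{\xi_i}\Big). \tag{10}$$

The second equality holds because $\varepsilon_r\varepsilon_s$ has average zero for $r\ne s$. By (4) and (8), it follows that $|Ed_j(\xi_i)|\le16|b|a(i-j)$. Inserting the two bounds into (9), and using $\min(x,y)\le x^\theta y^{1-\theta}$, we obtain

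$$\Big|Ep_i-\frac1N\Big|\le16|b|\sum_{k\ge1}\min\{\bar p,a(k)\}\le16A|b|\,\bar p^{\,\theta}\qquad(i\le n). \tag{11}$$

We use (11) twice. Since $\bar p\le1$, it gives $\bar p\le1/N+16A|b|\le17AN^{-1/4}$. With this bound on $\bar p$, it gives $|Ep_i-1/N|\le KA^2|b|N^{-\theta/4}$.

Now $|c|\le2|b|$, $c-b\le b^2$ and $nb^2=N^{\theta/4}$. Hence (7) yields

$$E\max_rb\Big(\nu_n(r)-\frac nN\Big)\le\log N+(c-b)\frac nN+c\sum_{i=1}^n\Big(Ep_i-\frac1N\Big)\le\log N+KA^2.$$

The maximum on the left is nonnegative for either sign of $b$, because $\sum_r\nu_n(r)=n$. Adding the inequalities for the two signs and dividing by $|b|$, we get (5).

**3. Proof of Theorem 1.** From now on $K$ may depend on the process. Write $\Delta_n(h)=\sup_{|s-t|\le h}|Y_n(t)-Y_n(s)|$. We quote two classical results.

(A) *If $\{z_j\}$ is a bounded, centered, strictly stationary s.m. sequence with summable mixing coefficients, then $n^{-1/2}(z_1+\dots+z_n)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=Ez_0^2+2\sum_{k\ge1}Ez_0z_k$.* (Theorem 18.5.4 in [7]. The case $\sigma=0$ is Chebyshev's inequality.)

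(B) *Suppose that $Y_n(0)=0$ a.s., that the finite-dimensional distributions of $Y_n$ converge, and that $\lim_{h\to0}\limsup_nP(\Delta_n(h)\ge\varepsilon)=0$ for every $\varepsilon>0$. Then $Y_n$ converges in distribution in $D[0,1]$ to a continuous random function having the limiting finite-dimensional distributions.* (Theorems 15.1 and 15.5 in [3].)

By (1), the $k$-th term of each series in (3) is at most $\alpha(k)$ in absolute value, so both converge absolutely. Applying (A) to $z_j=\sum_h\lambda_hg_{t_h}(x_j^*)$ and using the Cramér–Wold device, we see that the finite-dimensional distributions of $Y_n$ converge to the centered Gaussian ones given by (3). It remains to estimate $\Delta_n$.

Choose $0<\theta<1$ with $(1+\delta)(1-\theta)>1$, so that $\sum\alpha(k)^{1-\theta}<\infty$. Under the hypothesis of [13], $\theta=1/2$ will do. Let $2^L\le n<2^{L+1}$ and

$$M_l=\max_{1\le r\le2^l}|Y_n(r2^{-l})-Y_n((r-1)2^{-l})|.$$

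The Lemma, with $N=2^l$ and $\xi_j=\lceil Nx_j^*\rceil$, gives

$$EM_l\le Kl\,2^{-\theta l/8}\qquad(1\le l\le L). \tag{12}$$

For $t\in[0,1]$ put $t_l=2^{-l}\lfloor2^lt\rfloor$. Then $t_l-t_{l-1}$ is $0$ or $2^{-l}$, so $|Y_n(t_l)-Y_n(t_{l-1})|\le M_l$. Since $Y_n(t)+n^{1/2}t$ is nondecreasing in $t$,

$$|Y_n(t)-Y_n(t_L)|\le M_L+n^{1/2}2^{-L}\le M_L+2n^{-1/2}.$$

Finally, if $|s-t|\le2^{-m}$, then $|Y_n(s_m)-Y_n(t_m)|\le M_m$. Thus, for $1\le m\le L$, the triangle inequality gives

$$\Delta_n(2^{-m})\le4\sum_{l=m}^LM_l+4n^{-1/2}. \tag{13}$$

By (12) and (13),

$$\limsup_{n\to\infty}E\Delta_n(2^{-m})\le K\sum_{l\ge m}l\,2^{-\theta l/8}\to0\qquad(m\to\infty).$$

Markov's inequality and (B) complete the proof.

**4. Functions of strong mixing processes.** This section is not needed for Theorem 1. Let $f$ be measurable, and suppose that $\eta_j=f(\dots,x_{j-1},x_j,x_{j+1},\dots)$ takes values in $[0,1]$ and has a continuous distribution function $G$. Put

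$$Z_n(t)=n^{-1/2}\sum_{j=1}^n\{I(\eta_j\le t)-G(t)\}.$$

Assume that there are $0<\rho<1$ and sets $H_k\subset[0,1]$, $k\ge1$, such that

(i) for $t\in H_k$, the event $\{\eta_0\le t\}$ agrees a.s. with an event of $\mathfrak M_{-k}^k$;

(ii) every point of $[0,1]$ lies within $K\rho^k$ of a point of $G(H_k)$.

Both conditions follow from those in Section 4 of [13].

**Theorem 2.** *Let $\{x_j\}$ be a strictly stationary s.m. sequence with $\alpha(n)=O(n^{-1-\delta})$ for some $\delta>0$, and let $\{\eta_j\}$ be as above, satisfying* (i) *and* (ii). *Then $Z_n$ converges in distribution in $D[0,1]$ to a centered Gaussian random function with continuous paths. Its covariance is given by* (3) *with $I(\eta_k\le t)-G(t)$ in place of $g_t(x_k^*)$, and the series converge absolutely.* (cf. Theorem 2 in [13], Theorem 22.2 in [3].)

**Proof.** Define $Y_n$ by (2) with $u_j=G(\eta_j)$ in place of $x_j^*$. Then $Z_n=Y_n\circ G$ a.s., and the map $y\mapsto y\circ G$ is continuous at every continuous $y$. So it suffices to treat $Y_n$.

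By (i), (ii) and stationarity, each event $\{u_j\le t\}$ differs from an event of $\mathfrak M_{j-k}^{j+k}$ by a set of probability at most $K\rho^k$. Let $m\ge3$ and $q=\lfloor m/3\rfloor$. Taking $k=q$, we get $|Eg_s(u_0)g_t(u_m)|\le\alpha(q)+K\rho^q$, so the series converge absolutely.

By Theorem 18.6.3 in [7], the conclusion of (A) holds for a bounded centered function $z_j$ of the shifted sequence, provided that $\sum\alpha(k)<\infty$ and $\sum_kE|z_0-E(z_0\mid\mathfrak M_{-k}^k)|<\infty$. For $z_j=\sum_h\lambda_hg_{t_h}(u_j)$, the last series has terms $O(\rho^k)$. Hence the finite-dimensional distributions converge.

Next, for $N\ge2$, the variable $\xi_j=1+\sum_{r=1}^{N-1}I(u_j>r/N)$ coincides with an $\mathfrak M_{j-k}^{j+k}$-measurable variable outside a set of probability at most $KN\rho^k$. Make this replacement for $\xi_{-h}$ and $\xi_{m+h}$ with $k=q+h$, for all $h\ge0$. The two new families are measurable with respect to $\mathfrak M_{-\infty}^q$ and $\mathfrak M_{m-q}^\infty$, and the exceptional sets have total probability at most $KN\rho^q$. So the mixing coefficient of $\{\xi_j\}$ satisfies

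$$a(m)\le\alpha(q)+\min(1,KN\rho^q).$$

With $\theta$ as in Section 3, this gives $A\le K\log N$. The Lemma now yields $EM_l\le Kl^22^{-\theta l/8}$ for $1\le l\le L$. These bounds are summable in $l$, so (13) and (B) finish the proof.

## REFERENCES

[1] Abélès, B., E. Clerico and G. Neu, *Generalization bounds for mixing processes via delayed online-to-PAC conversions*, arXiv:2406.12600.

[2] Agarwal, A. and J. C. Duchi, *The generalization ability of online algorithms for dependent data*, IEEE Trans. Inform. Theory 59 (2013) 573–587.

[3] Billingsley, P., *Convergence of probability measures*, Wiley, New York (1968).

[4] Chatterjee, S., M. Mukherjee and A. Sethi, *Generalization bounds for dependent data using online-to-batch conversion*, arXiv:2405.13666.

[5] Dedecker, J., M. Kroll, F. Merlevède and M. Wendler, *The empirical process of strongly mixing data*, arXiv:2612.26461.

[6] Doukhan, P. and S. Louhichi, *A new weak dependence condition and applications to moment inequalities*, Stochastic Process. Appl. 84 (1999) 313–342.

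[7] Ibragimov, I. A. and Yu. V. Linnik, *Independent and stationary sequences of random variables*, Wolters-Noordhoff, Groningen (1971).

[8] Littlestone, N. and M. K. Warmuth, *The weighted majority algorithm*, Inform. and Comput. 108 (1994) 212–261.

[9] Lugosi, G. and G. Neu, *Online-to-PAC conversions: generalization bounds via regret analysis*, arXiv:2305.19674.

[10] Rio, E., *Asymptotic theory of weakly dependent random processes*, Springer, Berlin (2017); French edition (2000).

[11] Shao, Q.-M. and H. Yu, *Weak convergence for weighted empirical processes of dependent sequences*, Ann. Probab. 24 (1996) 2098–2127.

[12] Vovk, V. G., *Aggregating strategies*, Proc. Third Annual Workshop on Computational Learning Theory (1990) 371–383.

[13] Yoshihara, K., *Billingsley's theorems on empirical processes of strong mixing sequences*, Yokohama Math. J. 23 (1975).
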